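# Regular ReLU Networks and the Colouring of Affine Pieces

Claude

*Autonomous unpublished manuscript*

**Abstract.** A ReLU network is regular if the neurons that switch at any one point have linearly independent normal vectors. Almost every network is regular, and simplex-type minimization of networks relies on this property. We ask which *functions* have a regular network, and how deep it must be. To a piecewise affine function $f$ on a convex body we attach the graph of its convex and concave creases and a colouring number $\rho(f)$. Every regular network for $f$ has at least $\rho(f)$ hidden layers, and for generic $f$ there is one with $\rho(f)+2$. Thus, for generic convex functions, the least depth is the binary logarithm of a chromatic number, up to two layers. We also characterize the generic functions that have no regular network, and exhibit one built from five affine functions in the plane.

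## 1 Introduction

### 1.1 Regular ReLU neural networks

A network with $L\ge0$ hidden layers computes
$$F(x)=W_{L+1}\,g^{(L)}\circ\dots\circ g^{(1)}(x)+b_{L+1}\in\mathbb R,\qquad g^{(l)}(y)=\operatorname{ReLU}(W_ly+b_l),$$
for $x\in\mathbb R^d$. Let $A(x)_{lj}$ be the argument of neuron $j$ in layer $l$. A pattern $s=(s_{lj})$ of zeros and ones is *compatible* with $x$ if $s_{lj}=1$ whenever $A(x)_{lj}>0$ and $s_{lj}=0$ whenever $A(x)_{lj}<0$.

Replacing each ReLU by multiplication with $s_{lj}$ turns the arguments into affine functions, the *subjective arguments*. They agree with the true arguments at points compatible with $s$. Their gradients are the *normal vectors*
$$v_{s,l,j}=\big(W_l\operatorname{diag}(s_{l-1})W_{l-1}\cdots\operatorname{diag}(s_1)W_1\big)_{j\cdot}.$$

Following Hinz and van de Geer [1], a point $x$ is *regular* if, for every compatible $s$, the non-zero vectors $v_{s,l,j}$ with $A(x)_{lj}=0$ form a linearly independent family. Closely related conditions are the linear independence kink qualification [2] and supertransversality [3].

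### 1.2 The regular representation problem

The Deep ReLU Simplex algorithm of [1] requires a regular network, and [1] shows that random biases give one almost surely. In applications, however, the objective function is given first and is then rewritten as a network. Perturbing the biases would change the objective. This raises two questions:

- Which piecewise affine functions can be rewritten as a regular network?
- How many layers does this take?

Fix a compact convex set $\Omega\subset\mathbb R^d$ with non-empty interior. Every continuous piecewise affine function on $\Omega$ has the form
$$f=\max_{J\in\mathcal J}\ \min_{i\in J}\ a_i \tag{1}$$
with distinct affine functions $a_1,\dots,a_m$ [4]. We use (1) to define $f$ on all of $\mathbb R^d$. The *regular depth* $D(f)$ is the least number of hidden layers of a network that equals $f$ on $\Omega$ and is regular at every point of $\Omega$. The widths are unrestricted, and $D(f)=\infty$ if there is no such network.

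We call $f$ *generic* if, for each $x\in\Omega$, the functions $a_i$ with $a_i(x)=f(x)$ have affinely independent gradients and agree at some interior point of $\Omega$. For any $\mathcal J$ and any gradients, this holds for almost all constant terms (Lemma 5).

### 1.3 Main result

Join two affine pieces of $f$ by a convex or a concave edge when they meet in a crease of that type. Let $\chi(f)$ be the chromatic number of this graph. A *tangle* is a set of at least two pieces that is connected both by the convex edges inside it and by the concave edges inside it. Section 2 makes these notions precise and defines a number $\rho(f)$ that depends only on the graph and its edge types.

**Theorem 1.** *Let $f$ be continuous and piecewise affine on $\Omega$.*

1. *Always, $D(f)\ge\rho(f)\ge\lceil\log_2\chi(f)\rceil$.*
2. *If $f$ is generic, then $D(f)\le\rho(f)+2$. When $\rho(f)$ is finite, a network of depth $\rho(f)+2$ can be chosen regular on all of $\mathbb R^d$.*
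3. *A generic $f$ has a regular network if and only if it has no tangle. This can be decided from the graph in polynomial time.*
4. *If $f$ is generic and convex, then*
$$\lceil\log_2\chi(f)\rceil\le D(f)\le\lceil\log_2\chi(f)\rceil+2 .$$

Without regularity, every $f$ has a network with $\lceil\log_2(d+1)\rceil$ hidden layers [5]. This was conjectured to be optimal [6] and refuted in [7]. By a 2026 result of Brunck et al., reported in [8], two hidden layers always suffice.

The closest earlier result is due to Grillo and Montúfar [9, Proposition 6.1]. For architectures whose input and hidden widths are at least two, they find an open set of parameters whose functions have no shallower network with generic parameters. Their argument develops the observation of Rolnick and Kording [10] that creases bend only at neurons of earlier layers. It gives a lower bound for specially constructed functions. Theorem 1 gives a lower bound for every function, matches it within two layers for every generic function, and identifies the generic functions for which no depth suffices.

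### 1.4 Notation and structure

"Near $x$" means on a neighbourhood of $x$ in $\mathbb R^d$. The distance to the empty set is infinite. For $\sigma\in\{0,1\}^2$, the *opposite* pair $\bar\sigma$ has both bits changed.

Section 2 treats the lower bound and the local structure of generic functions. Section 3 provides building blocks, which Section 4 assembles into a regular network before turning to examples. Section 5 summarizes. The longer proofs are in Appendix A.

## 2 Mathematical Analysis

### 2.1 Pieces and creases

Let $R_i$ be the closure of the interior of $\{x\in\Omega\mid f(x)=a_i(x)\}$. It is a finite union of convex bodies, cut from $\Omega$ by the hyperplanes $\{a_j=a_k\}$. A *piece* is a connected component $P$ of some $R_i$, and we put $a_P=a_i$. The finitely many pieces cover $\Omega$, and each is the closure of its interior. Distinct pieces with a common point carry distinct affine functions.

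The *crease graph* has the pieces as vertices. Pieces $P\ne Q$ are joined by a *convex edge* if $f=\max(a_P,a_Q)$ near some point of $P\cap Q\cap\operatorname{int}\Omega$. They are joined by a *concave edge* if the same holds with $\min$. Both edges can be present, as for the median of $0,x_1,x_2$ on $[-1,1]^2$.

### 2.2 Colourings and tangles

A *colouring of length $L$* gives each piece $P$ a sequence $\kappa_1(P),\dots,\kappa_L(P)\in\{0,1\}^2$, subject to the following rule. The two ends of every edge have different sequences. At the largest index where they differ, only the first bit differs if the edge is convex, and only the second bit differs if it is concave.

Let $\rho(f)$ be the least length of a colouring, or $\infty$ if none exists.

**Lemma 2.** *We have $\rho(f)\ge\lceil\log_2\chi(f)\rceil$, with equality if all edges are convex. Moreover, $\rho(f)<\infty$ if and only if there is no tangle, and this is decidable in polynomial time.*

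*Proof.* Adding the two bits of each $\kappa_l$ modulo 2 gives a proper vertex colouring with $2^L$ colours. If all edges are convex, we can conversely write a proper colouring in binary into the first bits.

Suppose $X$ is a tangle and $\kappa$ a colouring. Since $X$ contains an edge, there is a largest $l$ for which $\kappa_l$ is not constant on $X$. Concave edges inside $X$ preserve the first bit of $\kappa_l$, and convex edges preserve the second. So both bits are constant on $X$, a contradiction.

If there is no tangle, every set $X$ of at least two pieces splits into two non-empty parts with edges of at most one type between them. Colour the parts recursively and pad the colourings to equal length. Then append an entry that separates the parts in the bit of that type. This recursion needs only connectivity tests, and it gets stuck exactly when it meets a tangle. ∎

### 2.3 The colouring induced by a regular network

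Let $S(y)$ be the pattern that marks the strictly positive arguments at $y$. Let $C(x)$ be the set of neurons whose argument does not have constant sign in $\{-1,0,1\}$ near $x$. We use the following theorem from [1, Section 2.6]: if $x$ is regular and $s$ is compatible with $x$, then $C(x)$ consists exactly of the neurons with $A(x)_{lj}=0$ and $v_{s,l,j}\neq0$. In particular, the normal vectors indexed by $C(x)$ are linearly independent.

For a pattern $s$, define the backpropagated row vectors
$$\lambda_L(s)=W_{L+1},\qquad \delta_l(s)=\lambda_l(s)\operatorname{diag}(s_l),\qquad \lambda_{l-1}(s)=\delta_l(s)W_l .$$
Then $\nabla_s=\lambda_0(s)$ is the gradient of the network frozen at $s$. Near a regular point, this gradient determines all of $\delta=(\delta_1,\dots,\delta_L)$.

**Lemma 3.** *Every regular point $x$ has a neighbourhood $U$ such that, for $y,y'\in U$, the equality $\nabla_{S(y)}=\nabla_{S(y')}$ implies $\delta(S(y))=\delta(S(y'))$.*

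*Proof.* Choose $U$ so that the neurons outside $C(x)$ have constant sign on it. Then $s=S(y)$ and $s'=S(y')$ are compatible with $x$ and differ only on $C(x)$. Exchanging the layers one at a time gives
$$\nabla_{s'}-\nabla_s=\sum_{(l,j)\in C(x)}(s'_{lj}-s_{lj})\,\lambda_l(s')_j\,v_{s,l,j}.$$
If the left side vanishes, so does every coefficient. Hence $\delta_l(s')=\lambda_l(s')\operatorname{diag}(s_l)$ for all $l$. Downward induction from $\lambda_L(s)=\lambda_L(s')$ finishes the proof. ∎

It follows that each piece has a well-defined $\delta$. The parities of the numbers of positive and of negative entries of $\delta_l$ then serve as the two bits of $\kappa_l$.

**Proposition 4.** *If a network with $L$ hidden layers equals $f$ on $\Omega$ and is regular there, then $f$ has a colouring of length $L$.*

### 2.4 Local behaviour of generic functions

**Lemma 5.** *For fixed $\mathcal J$ and fixed gradients, the function (1) is generic for Lebesgue-almost all constant terms.*

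*Proof.* For an index set $I$ with $|I|\ge2$ and $i_0\in I$, put $\Phi=(a_i-a_{i_0})_{i\in I\setminus\{i_0\}}$. The constant terms translate the compact convex set $\Phi(\Omega)\subset\mathbb R^{|I|-1}$, whose boundary is a null set. So for almost all of them, $0$ is either outside $\Phi(\Omega)$ or interior to it. In the second case $\Phi$ is surjective and $0\in\Phi(\operatorname{int}\Omega)$. ∎

From here to the end of Section 4.1, $f$ is generic and $\kappa$ is a colouring of length $L$.

A *word of level $l$*, where $0\le l\le L$, is a sequence $w$ of $L-l$ elements of $\{0,1\}^2$. A piece $P$ *belongs to* $w$ if $(\kappa_{l+1}(P),\dots,\kappa_L(P))=w$. Let $K_w$ be the union of these pieces. The empty word has $K_\emptyset=\Omega$. A word $w$ of positive level has four *children* $\sigma w$, with $\sigma\in\{0,1\}^2$.

**Lemma 6.** *Distinct pieces belonging to one word of level $0$ are disjoint, and $K_{\sigma w}\cap K_{\bar\sigma w}=\emptyset$ for all $\sigma,w$. Hence, for $x\in K_w$, we can define $f_{x,w}$ recursively as*

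- *$a_P$, if $w$ has level $0$ and $P$ is its piece through $x$;*
- *$f_{x,\sigma w}$, if $\sigma w$ is the only child with $x\in K_{\sigma w}$;*
- *$\max(f_{x,\sigma w},f_{x,\tau w})$, if $x\in K_{\sigma w}\cap K_{\tau w}$ and $\sigma,\tau$ differ in the first bit;*
- *$\min(f_{x,\sigma w},f_{x,\tau w})$, if $x\in K_{\sigma w}\cap K_{\tau w}$ and $\sigma,\tau$ differ in the second bit.*

*These functions have two properties.*

1. *For $x\in\Omega$, we have $f=f_{x,\emptyset}$ near $x$.*
2. *If $x\in K_{\sigma w}\cap K_{\tau w}$, then every $y\in K_{\sigma w}\setminus K_{\tau w}$ close to $x$ satisfies $f_{x,w}(y)=f_{x,\sigma w}(y)\ne f_{x,\tau w}(y)$.*

Thus $f$ is locally a *read-once* formula, in which each affine function occurs only once. The colouring coordinates these formulas across $\Omega$.

## 3 Primitives for Regular Networks

By compactness, we can fix $\varepsilon>0$ with the following property:
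$$\text{pieces that are all within distance }\le\varepsilon\text{ of one point have a common point.}\tag{2}$$

We temporarily allow connections that skip layers. All weights are fixed, while the biases are affine functions of a vector $\beta$. This vector ranges over a compact box $B$ with non-empty interior, and each primitive adds new coordinates to it. Every assertion below holds for all $\beta\in B$, on neighbourhoods that do not depend on $\beta$. For strict inequalities, this uniformity follows from the compactness of $B$.

### 3.1 Bumps

**Lemma 7.** *Let $C$ be compact, $O\supset C$ open and bounded, and $M>0$. There is a one-hidden-layer network $\varphi$ with $\varphi>M$ on $C$ and $\varphi<0$ outside $O$, whose hidden and output biases are new coordinates of $\beta$.*

*Proof.* Let $O\subset[-R,R]^d$. Take a continuous function equal to $M+2$ on $C$ and to $-2$ outside $O$. One-hidden-layer networks are uniformly dense on compact sets [11], so we can approximate it within $1$ on $[-R-1,R+1]^d$. The approximation grows at most linearly. Subtracting a large multiple of $\sum_i(\operatorname{ReLU}(x_i-R)+\operatorname{ReLU}(-x_i-R))$ therefore gives $\varphi\ge M+1$ on $C$ and $\varphi\le-1$ outside $O$. Small changes of the biases change $\varphi$ uniformly by less than $1$. ∎

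We call $\varphi$ a *bump* for $(C,O,M)$. Every bump gets its own neurons.

### 3.2 Cutting off a piece

Let $\Omega\subset(-R,R)^d$. With new coordinates $r_i,r_i'\in[R,R+1]$, put
$$\hat x_i=\operatorname{ReLU}(x_i+r_i)-\operatorname{ReLU}(x_i-r_i')-r_i .$$
Then $\hat x$ is bounded and equals $x$ near $\Omega$. After adding a constant to $f$, which the output bias removes again, we may assume that $0<a_P(\hat x)<M$ for some $M$ and all $P$ and $x$.

Let $\varphi_P$ be a bump for $(P,\{\operatorname{dist}(\cdot,P)<\varepsilon\},M)$, and set
$$g_P=\operatorname{ReLU}(\varphi_P)-\operatorname{ReLU}\big(\varphi_P-a_P(\hat x)\big).$$
Then $g_P=a_P$ near each point of $P$, and $g_P=0$ wherever $\operatorname{dist}(\cdot,P)\ge\varepsilon$. The two displayed neurons lie in layer 2, and their arguments never vanish together.

### 3.3 Switches

The next primitive turns a function on over one set and off over another. It needs to know the sign of the function only near their intersection.

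**Lemma 8.** *Let $E_0,E_1$ be compact and let $V\supset E_0\cap E_1$ be open. Let $u$ be continuous in $(x,\beta)$, positive on $V\cap(E_1\setminus E_0)$, negative on $V\cap(E_0\setminus E_1)$, and zero wherever $\operatorname{dist}(\cdot,E_0\cup E_1)\ge\varepsilon$. There are two second-layer neurons, each built on a new bump, whose outputs $k_0,k_1$ vanish together only in $V$, such that*
$$T=\operatorname{ReLU}(u+k_1-k_0)-k_1$$
*equals*

- *$u$ near each point of $E_1\setminus E_0$;*
- *$0$ near each point of $E_0\setminus E_1$;*
- *$\operatorname{ReLU}(u)$ near each point of $E_0\cap E_1$;*
- *$0$ wherever $\operatorname{dist}(\cdot,E_0\cup E_1)\ge\varepsilon$.*

We call the neuron with argument $u+k_1-k_0$ a *switch*.

### 3.4 Choosing the biases

The last primitive is a parametric transversality argument, in the spirit of the almost sure regularity theorem of [1].

**Lemma 9.** *Let $X\subset\mathbb R^d$. Suppose that, for all $x\in X$, $\beta\in\operatorname{int}B$ and compatible $s$, the subjective arguments that vanish at $(x,\beta)$ have linearly independent gradients with respect to $(x,\beta)$. Then, for almost every $\beta\in B$, all points of $X$ are regular.*

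*Proof.* The subjective arguments are affine in $(x,\beta)$. Consider a pattern $s$ and a set $Z$ of neurons whose joint gradients are independent but whose $x$-gradients are dependent. Some linear combination of their arguments is a non-constant affine function of $\beta$ alone. For $\beta$ outside its zero set, these arguments have no common zero $x$. There are only finitely many pairs $(s,Z)$. ∎

## 4 The Regular Representation

### 4.1 Description

**Proposition 10.** *For each word $w$ of level $l$, there is a linear combination $g_w$ of outputs of neurons in layers up to $l+2$ such that*
$$g_w=f_{x,w}\ \text{ near each }x\in K_w,\qquad g_w=0\ \text{ wherever }\operatorname{dist}(\cdot,K_w)\ge\varepsilon .\tag{3}$$

*Proof.* At level $0$, let $g_w$ be the sum of the $g_P$ over the pieces belonging to $w$. These pieces are disjoint, so (2) gives (3).

At a higher level, abbreviate $g_\sigma=g_{\sigma w}$ and $K_\sigma=K_{\sigma w}$. By Lemma 6 and (2), $g_{\bar\sigma}$ vanishes near each point of $K_\sigma$. Put
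$$h=g_{00}-g_{11},\qquad u=g_{10}+g_{11}-g_{00}-g_{01},\qquad u'=g_{00}+g_{10}-g_{01}-g_{11}.$$
Checking the four cases shows that
$$h+\sigma_1u-\sigma_2u'=g_\sigma-g_{\bar\sigma}.\tag{4}$$

Let $E_b=K_{b0}\cup K_{b1}$ and $E_b'=K_{0b}\cup K_{1b}$ for $b\in\{0,1\}$. A point $x\in E_0\cap E_1$ lies in $K_{0b}\cap K_{1b}$ for some $b$, and in neither of the other two sets $K_\sigma$. On a small ball $U_x$ around $x$, of radius less than $\varepsilon$, we therefore have
$$u=f_{x,(1,b)w}-f_{x,(0,b)w}.\tag{5}$$
By Lemma 6(2), after shrinking the balls, $u$ has the signs required in Lemma 8 on $V=\bigcup_xU_x$. Likewise, on small balls around the points $x\in E_0'\cap E_1'$,
$$u'=f_{x,(b,0)w}-f_{x,(b,1)w}\tag{6}$$
has the required signs.

Apply Lemma 8 to $(E_0,E_1,u)$ and to $(E_0',E_1',u')$, obtaining $T$ and $T'$. Place both switches in layer $l+2$ and define
$$g_w=h+T-T'.$$
This vanishes wherever $\operatorname{dist}(\cdot,K_w)\ge\varepsilon$. Near a point $x\in K_w$, Lemma 8 and (4) give
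$$g_w=\begin{cases}g_\sigma&\text{if }x\text{ lies only in }K_\sigma,\\ g_{0b}+\operatorname{ReLU}(g_{1b}-g_{0b})&\text{if }x\in K_{0b}\cap K_{1b},\\ g_{b0}-\operatorname{ReLU}(g_{b0}-g_{b1})&\text{if }x\in K_{b0}\cap K_{b1}.\end{cases}$$
In each case this is $f_{x,w}$. ∎

By Lemma 6(1), $g_\emptyset=f$ on $\Omega$ for every $\beta\in B$.

Only the first layer reads the input, and a neuron output $y\ge0$ can be carried to the next layer as $\operatorname{ReLU}(y+1)$. This removes the skip connections, using neurons whose arguments never vanish. We obtain a network of the form in Section 1.1 with $L+2$ hidden layers.

**Proposition 11.** *For almost every $\beta\in B$, this network is regular on $\mathbb R^d$.*

Propositions 10 and 11 prove part 2 of Theorem 1. Proposition 4 and Lemma 2 prove part 1. Parts 3 and 4 then follow from Lemma 2.

### 4.2 Examples

In several examples, the following lemma closes the gap of two layers.

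**Lemma 12.** *Let $f$ be a read-once formula of height $h$ with binary $\max$ and $\min$ gates. Then $D(f)\le h$ for almost all constant terms, and for all of them if the gradients are affinely independent.*

*Proof.* Use $\max(p,q)=q+\operatorname{ReLU}(p-q)$ and $\min(p,q)=p-\operatorname{ReLU}(p-q)$. Carry values forward by neurons whose arguments are positive on $\Omega$. Under a compatible pattern, each subformula equals one of its own $a_i$. So each gate has a subjective argument $a_i-a_j$, and by induction the pairs $\{i,j\}$ form a tree. The corresponding differences of unit vectors are linearly independent. This gives the second claim directly. The first follows from Lemma 9, with the constant terms as $\beta$ in an arbitrary box. ∎

#### 4.2.1 A pinwheel without a regular network

On $\Omega=[-\frac32,\frac32]^2$, let
$$a_0=0,\quad a_1=x_1-1,\quad a_2=1-x_2,\quad a_3=-x_1-1,\quad a_4=1+x_2,$$
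$$f=\max\{\min(a_1,a_4),\ \min(a_2,a_3),\ \min(a_0,a_2,a_4)\}.$$
The function vanishes on the square $[-1,1]^2$, which lies in a piece $P_0$. Across its right, top, left and bottom sides lie pieces $P_1,\dots,P_4$ carrying $a_1,\dots,a_4$. Near the corners, $f$ is as follows.

| Corner | Local formula | Convex edges | Concave edges |
|---|---|---|---|
| $(1,1)$ | $\max(a_1,\min(0,a_2))$ | 01, 12 | 02 |
| $(-1,1)$ | $\min(a_2,\max(0,a_3))$ | 03 | 02, 23 |
| $(-1,-1)$ | $\max(a_3,\min(0,a_4))$ | 03, 34 | 04 |
| $(1,-1)$ | $\min(a_4,\max(0,a_1))$ | 01 | 04, 41 |

Both edge types connect all five pieces, so $D(f)=\infty$. Every network for $f$, of any width and depth, has a non-regular point in $\Omega$.

The obstruction is global. The corners are the only points of $\Omega$ where three of the $a_i$ agree. So $f$ is generic, and by Lemma 12 it has a regular network with at most two hidden layers near each point. The obstruction is also stable, since the central quadrilateral and the table persist under small perturbations of all five affine functions.

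#### 4.2.2 The maximum of $m$ numbers

The crease graph of $\max(x_1,\dots,x_m)$ on $[0,1]^m$ is complete. Theorem 1 and Lemma 12 give
$$D(\max(x_1,\dots,x_m))=\lceil\log_2m\rceil .$$
So the depth conjectured in [6], although wrong in general, is exactly right for regular networks.

#### 4.2.3 Convex functions in two and three variables

For $d=2$, the pieces of a convex function are convex, and its crease graph is planar. By the four colour theorem [12], *every generic convex function of two variables has $D(f)\le4$*.

There is no such bound for $d=3$. Let
$$f(x)=\max_{1\le t\le m}\ (tx_1+t^2x_2+t^3x_3-t^4),$$
where $t$ runs over the integers. For $i<j$, choose $x$ so that the bracket equals $i^2j^2-(t-i)^2(t-j)^2$. At this point exactly the terms $i$ and $j$ attain the maximum. This is the classical neighbourliness of cyclic polytopes. On a large cube the crease graph is therefore complete, and it stays complete under small changes of the constant terms. For almost all such changes, $D(f)=\lceil\log_2m\rceil$.

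### 4.3 Discussion

#### 4.3.1 Relation to other restricted models

Haase, Hertrich and Loho [13] prove the bound $\lceil\log_2m\rceil$ for the maximum under a different hypothesis, namely integer weights. Valerdi [14] uses cyclic polytopes to obtain unbounded depth in fixed dimension for a model built from sums and maxima of convex functions. Related bounds for input convex networks appear in [8]. Regularity restricts neither the signs nor the arithmetic of the weights.

The minterm decomposition behind Lemma 6 is a standard technique for read-once Boolean functions [15]. The pinwheel is reminiscent of the polyhedra in [16] that have no formula using each face once. Here, however, arbitrary auxiliary neurons are allowed.

#### 4.3.2 Relation to deep ReLU programming

In [1], a pair of neurons computing $a\operatorname{ReLU}(-z)+b\operatorname{ReLU}(z)$ may be treated as a single neuron. This does not avoid the lower bound. The pair computes $(a+b)\operatorname{ReLU}(z)-az$, and on $\Omega$ the linear term can be carried by a neuron that never switches. Skip connections are covered in the same way. An objective with a tangle thus has no exact rewriting that meets the regularity hypothesis of the algorithm.

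#### 4.3.3 Limitations

We give no bound on the widths, and we do not know whether the additive constant 2 is optimal.

Genericity cannot be dropped from the upper bound. On $[-1,1]^2$, take the maximum of five linear forms whose gradients are the vertices of a convex pentagon. Then $\rho=2$. But at most two neurons change sign at a regular point of the plane, so at most four gradients occur near it, and $D=\infty$. A full characterization for non-generic functions remains open.

## 5 Summary

Almost every ReLU network is regular, yet an open set of coefficients in a max-min formula can give functions with no regular network. For generic functions, tangles are the only obstruction, and a colouring number of the crease graph determines the least depth up to two layers. The lower bound reads a colouring from the signs of the backpropagated vectors. The upper bound uses two layers to separate the pieces and one further layer for each entry of the colouring.

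## A Proofs and auxiliary results

### A.1 The induced colouring

*Proof of Proposition 4.* Call $y\in\operatorname{int}\Omega$ *ordinary* if $C(y)=\emptyset$. All interior points outside finitely many hyperplanes are ordinary, so ordinary points are dense in each piece $P$. At an ordinary $y\in P$, we have $\nabla_{S(y)}=\nabla a_P$.

By Lemma 3, each $x\in P$ has a neighbourhood in which $\delta(S(y))$ is the same for all ordinary $y\in P$. This defines a locally constant function on $P$. Since $P$ is connected, it is a constant $\delta(P)$. Define
$$\kappa_l(P)=\big(\#\{j\mid\delta_l(P)_j>0\},\ \#\{j\mid\delta_l(P)_j<0\}\big)\bmod 2 .$$

Consider an edge between $P$ and $Q$. Its defining formula holds along a relatively open part of the hyperplane $\{a_P=a_Q\}$. By regularity, the points of $\Omega$ with $|C(x)|\ge2$ lie in finitely many affine subspaces of codimension two. So this part contains a point $x$ with $|C(x)|\le1$. Since $f$ is not affine near $x$, we have $C(x)=\{(l,j)\}$ for some neuron.

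Near $x$, the argument $z$ of this neuron is affine and non-constant, and all other neurons have constant sign. Hence, near $x$,
$$f=\text{affine}+\lambda\operatorname{ReLU}(z),\qquad\lambda=\lambda_l(S(x))_j .$$
Here $\lambda>0$ for a convex edge and $\lambda<0$ for a concave one.

The patterns on the two sides differ only at $(l,j)$. Therefore $\delta_k(P)=\delta_k(Q)$ for $k>l$, while $\delta_l(P)$ and $\delta_l(Q)$ differ only in entry $j$, where one is $0$ and the other is $\lambda$. This is the colouring rule. ∎

### A.2 Local behaviour

*Proof of Lemma 6.* Fix $x\in\Omega$ and let $I=\{i\mid a_i(x)=f(x)\}$. We work in a neighbourhood of $x$ that meets only the pieces containing $x$.

In (1), delete the terms that contain some $a_i$ with $a_i(x)<f(x)$. From the remaining terms, delete the $a_i$ with $a_i(x)>f(x)$. This shows that $f=\psi((a_i)_{i\in I})$ near $x$, for a max-min expression $\psi$ in variables $t_i$. Such an expression is determined by its values on $\{0,1\}^I$, so we also regard it as a monotone Boolean function. A *restriction* fixes some variables to $0$ or $1$. For real inputs, this corresponds to placing them below or above all the remaining variables.

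*Perturbations.* Let $x^\circ\in\operatorname{int}\Omega$ be a point where the $a_i$, $i\in I$, agree. Given $\theta\in\mathbb R^I$, affine independence provides $e$ and $c$ with $\langle\nabla a_i,e\rangle=c+\theta_i$ for $i\in I$. For $y\in\Omega$ close to $x$ and small $t>0$, the point
$$y_t=y+t(x^\circ-x)+t^2e=(1-t)y+t\,(x^\circ+y-x+te)$$
lies in $\operatorname{int}\Omega$. It satisfies
$$a_i(y_t)=a_i(y)+c_t+t^2\theta_i\qquad(i\in I),\tag{7}$$
with $c_t$ independent of $i$.

Taking $y=x$, we see that every weak ordering of these $a_i$ occurs at interior points arbitrarily close to $x$. Two facts follow.

- The variables on which $\psi$ depends correspond exactly to the pieces through $x$.
- If $t_P\vee t_Q$ is a restriction of $\psi$, then $P$ and $Q$ are joined by a convex edge. If $t_P\wedge t_Q$ is one, they are joined by a concave edge.

*Decomposition.* For each word $w$ with $x\in K_w$, we construct a restriction $\psi_w$ that depends exactly on the pieces of $w$ through $x$. Start with $\psi_\emptyset=\psi$, and let $w$ have level $l\ge1$.

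A *minterm* is a minimal set of variables that, when set to $1$, forces the value $1$. Two variables in a common minterm of $\psi_w$ have the restriction $t_P\wedge t_Q$: set the rest of the minterm to $1$ and all other variables to $0$. They are therefore joined by a concave edge and share the first bit of $\kappa_l$.

Suppose that this first bit is not constant on the variables of $\psi_w$. Grouping the minterms by it gives $\psi_w=\psi^0\vee\psi^1$, where $\psi^b$ depends exactly on the variables with first bit $b$. Each $\psi^b$ is a restriction of $\psi_w$ and can be restricted further to any one of its variables. So every variable of $\psi^0$ has a convex edge to every variable of $\psi^1$. Hence the second bit of $\kappa_l$ is constant, exactly two children occur, and we assign $\psi^0$ and $\psi^1$ to them.

If the second bit is not constant, the dual argument shows that the first bit is constant and gives $\psi_w=\psi^0\wedge\psi^1$. If both bits are constant, we pass $\psi_w$ to the single child that occurs.

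At level $0$ there are no edges between the variables. So all minterms are singletons, and $\psi_w$ is the disjunction of its variables. Two variables would then have a convex edge, so there is only one.

Since $x$ was arbitrary, the disjointness statements follow. Substituting the $a_P$ into $\psi_w$ gives $f_{x,w}$, which proves property 1.

*Strictness.* Let $P$ be a piece through $x$, and let $y\in\Omega$ be close to $x$. We claim that $y\in P$ if and only if all subformulas of $f_{x,\emptyset}$ on the path from $a_P$ to the root have the same value at $y$.

If $y\in P$ and the values $a_i(y)$ are distinct, this holds because $f(y)=a_P(y)$ and the formula is read-once. It extends to the other points of $P$ close to $x$ by continuity.

For the converse, use (7) with $\theta_P=0$. Put $\theta_Q=-1$ if the paths from $a_P$ and $a_Q$ merge at a maximum, and $\theta_Q=1$ if they merge at a minimum. At $y_t$, every gate on the path strictly selects $a_P$, so $f=a_P$ near $y_t$. Letting $t\to0$ gives $y\in P$.

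Now let $y\in K_{\sigma w}$ be close to $x$. By the claim, $f_{x,\sigma w}$ and all subformulas above it have the value $f(y)$ at $y$. If $f_{x,\tau w}$ also had this value, we could descend from it to a leaf through subformulas of the same value. The claim would then give $y\in K_{\tau w}$. This proves property 2. ∎

### A.3 Switches

*Proof of Lemma 8.* Write $d_b=\operatorname{dist}(\cdot,E_b)$. By compactness, there is $\eta\in(0,\varepsilon)$ with $\{d_0<\eta,\ d_1<\eta\}\subset V$. Choose $M>0$ larger than $|u|$ on $(E_0\cup E_1)\times B$. Take bumps
$$\varphi_0\ \text{ for }\ \big(E_1,\ \{d_1<\eta\},\ M\big),\qquad \varphi_1\ \text{ for }\ \big(\{d_1\le\eta,\ d_0\ge\eta\},\ \{d_1<\varepsilon\}\setminus E_0,\ M\big).$$
Put $k_0=\operatorname{ReLU}(M-\varphi_0)$, $k_1=\operatorname{ReLU}(\varphi_1)$ and $z=u+k_1-k_0$.

Then $k_0=0$ near $E_1$, and $k_0>M$ where $d_1\ge\eta$. Similarly, $k_1=0$ near $E_0$, and $k_1>M$ where $d_1\le\eta\le d_0$. So $k_0=k_1=0$ forces $d_1<\eta$ and then $d_0<\eta$, which places the point in $V$. It remains to check the four cases.

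- At $x\in E_1\setminus E_0$, either $d_0\ge\eta$ and $k_1>M$, or $x\in V$ and $u>0$. So $z>0$ and $T=u$ near $x$.
- At $x\in E_0\setminus E_1$, either $d_1\ge\eta$ and $k_0>M$, or $x\in V$ and $u<0$. So $z<0$ and $T=0$ near $x$.
- Near $x\in E_0\cap E_1$, both $k_0$ and $k_1$ vanish, so $T=\operatorname{ReLU}(u)$.
- Where $d_0,d_1\ge\varepsilon$, we have $u=k_1=0$, so $T=\operatorname{ReLU}(-k_0)=0$. ∎

### A.4 Regularity

*Proof of Proposition 11.* We verify the hypothesis of Lemma 9. Fix $x\in\mathbb R^d$, $\beta\in\operatorname{int}B$ and a compatible $s$. Let $Z$ be the set of neurons with argument zero, listed in order of non-decreasing layer.

It suffices to find, for each $\nu\in Z$, a direction in $(x,\beta)$-space along which the subjective argument of $\nu$ changes while those of all earlier members of $Z$ stay constant. The derivatives along these directions then form an invertible triangular matrix.

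*Flexible neurons.* We assign an *own coordinate* of $\beta$ to the following members of $Z$:

- to a first-layer neuron, the coordinate that gives its bias;
- to a second-layer neuron, the output bias of its bump;
- to a switch with $k_b(x)>0$ for some $b$, the output bias of the bump inside that $k_b$.

Call these neurons *flexible*. The subjective argument of a flexible neuron has a non-zero derivative in its own coordinate. No other member of $Z$ in the same or an earlier layer depends on that coordinate. For the second case, recall that the two arguments in $g_P$ never vanish together. For the third, the neuron with output $k_b$ is not in $Z$, and $g_w$ feeds only later layers. So the own coordinate is a suitable direction for a flexible $\nu$.

*Rigid neurons.* Every other member of $Z$ is a switch with $k_0(x)=k_1(x)=0$. Call it *rigid*. By Lemma 8, $x$ then lies in a ball of radius less than $\varepsilon$ on which the input $u$ or $u'$ of the switch is given by (5) or (6), independently of $\beta$. All pieces in that formula pass through the centre of the ball. They therefore belong to
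$$\Pi=\{P\mid\operatorname{dist}(x,P)\le\varepsilon\}.$$
By (2), the pieces in $\Pi$ have a common point, so their gradients are affinely independent.

The two switches of one word cannot both be rigid. Otherwise both bits would be non-constant among the children represented in $\Pi$. Two opposite children would then have a common point, contrary to Lemma 6.

Let $\nu$ be a rigid switch of the word $w$. Choose $e\in\mathbb R^d$ and $c\in\mathbb R$ such that, for $P\in\Pi$,
$$\langle\nabla a_P,e\rangle=\begin{cases}c+1&\text{if }P\text{ belongs to a child of }w\text{ whose relevant bit is }1,\\ c&\text{otherwise.}\end{cases}$$
The relevant bit is the first for the switch in $T$ and the second for the switch in $T'$.

Start with the direction $(e,0)$ and go through $Z$ up to $\nu$. At a flexible neuron, adjust its own coordinate in the direction so that its subjective derivative becomes zero. This leaves the derivatives of all earlier members unchanged.

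Suppose we reach a rigid switch $\mu$, belonging to a word $w'$, and all earlier members have derivative zero. Move a short distance along the current direction. By induction over the layers before $\mu$, the neurons in $Z$ stay at zero and the others keep their signs. So the true and subjective arguments of $\mu$ agree along this segment, and its $k_0,k_1$ stay zero. Its derivative is therefore the derivative of the right side of (5) or (6) along $e$.

If $\mu\ne\nu$, then $w'\neq w$, and the level of $w'$ is at most that of $w$. So the pieces of $w'$ either all belong to one child of $w$, or none of them belongs to $w$. In both cases, all its pieces in $\Pi$ have the same slope along $e$. Maxima and minima commute with adding a common constant, so the derivative of $\mu$ is zero and we can continue.

If $\mu=\nu$, the two terms of (5) or (6) have slopes $c$ and $c+1$ in some order, so the derivative is $\pm1$. This is the required direction. ∎

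## References

1. P. Hinz and S. van de Geer, "Deep ReLU programming," arXiv:2011.14895, 2020.
2. A. Griewank and A. Walther, "First- and second-order optimality conditions for piecewise smooth objective functions," *Optim. Methods Softw.* 31, 2016.
3. M. Masden, "Algorithmic determination of the combinatorial structure of the linear regions of ReLU neural networks," arXiv:2207.07696, 2022.
4. S. Ovchinnikov, "Max-min representation of piecewise linear functions," *Beiträge Algebra Geom.* 43, 2002.
5. R. Arora, A. Basu, P. Mianjy and A. Mukherjee, "Understanding deep neural networks with rectified linear units," ICLR, 2018.
6. C. Hertrich, A. Basu, M. Di Summa and M. Skutella, "Towards lower bounds on the depth of ReLU neural networks," arXiv:2105.14835, 2021.
7. E. Bakaev, F. Brunck, C. Hertrich, J. Stade and A. Yehudayoff, "Better neural network expressivity: subdividing the simplex," STOC, 2026.
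8. E. Bakaev, F. Brunck, C. Hertrich, D. Reichman and A. Yehudayoff, "On the depth of monotone ReLU neural networks and ICNNs," arXiv:2505.06169, revised version.
9. M. Grillo and G. Montúfar, "Most ReLU networks admit identifiable parameters," arXiv:2605.03601, 2026.
10. D. Rolnick and K. Kording, "Reverse-engineering deep ReLU networks," ICML, 2020.
11. M. Leshno, V. Lin, A. Pinkus and S. Schocken, "Multilayer feedforward networks with a nonpolynomial activation function can approximate any function," *Neural Networks* 6, 1993.
12. N. Robertson, D. Sanders, P. Seymour and R. Thomas, "The four-colour theorem," *J. Combin. Theory Ser. B* 70, 1997.
13. C. Haase, C. Hertrich and G. Loho, "Lower bounds on the depth of integral ReLU neural networks via lattice polytopes," ICLR, 2023.
14. J. L. Valerdi, "On minimal depth in neural networks," arXiv:2402.15315, 2024.
15. M. Karchmer, N. Linial, I. Newman, M. Saks and A. Wigderson, "Combinatorial characterization of read-once formulae," *Discrete Math.* 114, 1993.
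16. D. Dobkin, L. Guibas, J. Hershberger and J. Snoeyink, "An efficient algorithm for finding the CSG representation of a simple polygon," *Algorithmica* 10, 1993.
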